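\documentclass{article}
\usepackage[letterpaper, margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Exact Parameter Recovery on Lorenz Attractors from Observations with Bounded Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for parameter estimation in dynamical systems ordinarily grow with the noise level of the data. We ask whether this is necessary for the Lorenz--63 system when its first component is observed with multiplicative noise, ${\cal O}(t)=x(t)(1+\varepsilon(t))$. We show that it is not, provided that the system has a singular-hyperbolic Lorenz attractor and the trajectory accumulates on all of it. These hypotheses hold near the classical parameter values, for almost every initial condition in the basin of the attractor.

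Let the noise be arbitrary subject to $|\varepsilon|\le\varepsilon_0<1$, and let the parameters and the initial state be known only to lie in a compact set. Then a finite window of data determines all three parameters exactly. If the window is sampled with spacing $\Delta$, every parameter vector consistent with the data is within $O(\Delta)$ of the true one, and this order is optimal. The window and the constant are not explicit. They depend on the trajectory, the compact set and $\varepsilon_0$.

The reason is that the noise cannot move the zeros of $x$, and these zeros are rigid. Six of them give local coordinates for the parameters and the initial state, and the whole sequence determines the parameters among all Lorenz attractors. By contrast, if the trajectory converges to a linearly stable nontrivial equilibrium, post-transient data of infinite length are consistent with an open set of parameters.
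\end{abstract}

\section{Introduction}

Mathematical models are calibrated against data that are incomplete and inexact, and one needs to know how the error in the data limits the accuracy of the recovered parameters. The customary answer is a stability estimate, which bounds the parameter error by a multiple of the noise level. Such an estimate treats all perturbations of the same size alike. It does not reveal whether a particular kind of noise leaves some of the information untouched.

We study this issue for the Lorenz--63 system \cite{Lorenz}
\begin{equation}\label{lorenz}
\dot x=\sigma(y-x),\qquad \dot y=x(\rho-z)-y,\qquad \dot z=xy-\beta z,
\end{equation}
with unknown parameter vector $\theta=(\sigma,\rho,\beta)\in\Theta:=(0,\infty)^3$, unknown initial state, and data
\begin{equation}\label{noise}
{\cal O}(t)=x(t)\bigl(1+\varepsilon(t)\bigr).
\end{equation}
This is the observation model of Ahmad, Biswas and Hoffman \cite{ABH}. It has a feature that their analysis does not use: as long as $|\varepsilon|<1$, the data vanish exactly when $x$ does. In the chaotic regime these are the times at which the trajectory changes sides of the attractor. We ask whether these times carry enough information to recover the parameters with no error at all.

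\subsection{Related Work and Motivation}

\paragraph{Parameter Estimation by Data Assimilation:}
Carlson et al.\ \cite{Carlson} recover Lorenz parameters from the synchronization error of a nudged system. Recent work analyzes the sensitivities used by such methods \cite{NW} and compares deterministic with stochastic algorithms \cite{WCH}. The closest work to ours is \cite{ABH}, where a time-averaged nudging cost functional is minimized using $x$ alone. Theorem 7 of that paper bounds the post-transient cost at the true parameter by $C\|\varepsilon\|_\infty^2$. Under assumed nondegeneracy conditions, it also bounds the parameter error locally by the square root of the noise-free cost. The accuracy suggested by these two estimates is of the order of the noise. We know of no result giving exact recovery from \eqref{noise} with nonzero noise of unknown form.

\paragraph{Reconstruction from Crossing Times:}
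The idea that zeros can determine a signal is old; see Logan \cite{Logan} for bandpass signals. For flows, Sauer \cite{Sauer}, Hegger and Kantz \cite{HK}, and Huke and Broomhead \cite{HB} reconstruct the state from the intervals between events, and Hirata et al.\ \cite{Hirata} use crossing times for prediction. The embedding theorems in this area have genericity hypotheses, and they recover the dynamics up to a change of coordinates. They do not treat one prescribed surface for one prescribed equation, nor do they distinguish the members of a parametric family.

\paragraph{Rigidity and Passage Times:}
We borrow two ideas from dynamical systems. The first is to build a smooth conjugacy out of functions that take matching values on two systems. This is the method of matching functions of Gogolev and Rodriguez Hertz \cite{GRH}, itself inspired by Takens' theorem. The second is Shilnikov's boundary value problem for trajectories that pass near a saddle \cite{Deng,SSTC}. We apply it after blowing up the $z$-axis, so that a zero of $x$ becomes an exit from a saddle.

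\subsection{Contributions}

The first three results below assume that the true system has a Lorenz attractor and that the observed trajectory is \emph{typical}, meaning that its $\omega$-limit set is the whole attractor (Definition~\ref{def:att}). No genericity or nonresonance condition is imposed on the parameters.

\begin{itemize}
\item Six suitably chosen zeros of $x$ determine the parameters and the initial state locally, with Lipschitz stability (Theorem~\ref{thm:local}).

\item A second trajectory with the same zeros has the same parameters if it converges to a Lorenz attractor, or if its first component is bounded by a multiple of $|x|$. In the latter case its parameters may be any positive numbers (Theorem~\ref{thm:global}).

\item If $|\varepsilon|\le\varepsilon_0<1$ and the unknowns lie in a compact set, a finite window determines the parameters exactly. With sampling gaps $\Delta$ the error is $O(\Delta)$, and this order cannot be improved (Theorem~\ref{thm:main}).

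\item Exact recovery from post-transient data fails for trajectories that converge to a linearly stable nontrivial equilibrium (Proposition~\ref{prop:nonchaotic}).
\end{itemize}

Section~\ref{sec:aspects} formulates the inverse problem. Section~\ref{sec:lorenz} studies the zeros of $x$ and proves that they are rigid. Section~\ref{sec:est} treats noisy observations in the chaotic and non-chaotic regimes, and Section~\ref{sec:disc} discusses the scope of the results. Two technical proofs are given in the appendix.

\section{Aspects of Parameter Estimation with Multiplicative Noise}\label{sec:aspects}

We collect the unknowns in $\zeta=(\theta,X(0))\in\Theta\times\R^3$, where $X=(x,y,z)$. The first component of the corresponding solution is $x(t;\zeta)$. The true value is $\zeta^*=(\theta^*,X(0))$, and $x(t)=x(t;\zeta^*)$. We fix $\varepsilon_0\in[0,1)$ and assume only that $|\varepsilon(t)|\le\varepsilon_0$. The noise may be biased, discontinuous, or chosen by an adversary.

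\begin{definition}
Suppose that \eqref{noise} is observed at the times in a set ${\cal T}\subset[0,\infty)$. A point $\zeta$ is \emph{consistent} with the data if ${\cal O}(t)=x(t;\zeta)(1+\tilde\varepsilon(t))$ on ${\cal T}$ for some function with $|\tilde\varepsilon|\le\varepsilon_0$. The set ${\cal T}$ is \emph{$\Delta$-dense in $[0,T]$} if every point of $[0,T]$ is at distance at most $\Delta$ from some point of ${\cal T}$.
\end{definition}

The case $\Delta=0$ is continuous observation. The true value is always consistent, and any consistent point could have produced the data. The set of consistent parameters therefore describes the best accuracy that any method can guarantee.

Put $L=(1+\varepsilon_0)/(1-\varepsilon_0)$. Every consistent $\zeta$ satisfies
\begin{equation}\label{ratio}
\bigl(Lx(t)-x(t;\zeta)\bigr)\bigl(Lx(t;\zeta)-x(t)\bigr)\ge0
\end{equation}
for $t\in{\cal T}$. This closed condition says that the two signals both vanish or have ratio in $[1/L,L]$.

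\section{The Lorenz '63 System}\label{sec:lorenz}

Let $f$ denote the vector field in \eqref{lorenz} and $\varphi^t$ its flow. Every trajectory is bounded in forward time, and all trajectories tend to the origin if $\rho\le1$ \cite{Sparrow}. Set
\[
\gamma=\sigma+\beta+1,\qquad \Omega=\sqrt{(\sigma-1)^2+4\sigma\rho}.
\]
The divergence of $f$ is $-\gamma$. The three numbers $(\gamma,\beta,\Omega)$ are analytic coordinates on $\Theta$, and these are the numbers that we shall read from the zeros. A \emph{zero} of a trajectory always means a zero of its first component.

\subsection{Zeros of the Observed Component}

The function $\psi=e^{(\sigma+1)t/2}x$ satisfies the linear equation
\begin{equation}\label{sturm}
\ddot\psi=\bigl(\Omega^2/4-\sigma z\bigr)\psi .
\end{equation}
This gives the following two facts.
\begin{itemize}
\item[(Z1)] A trajectory that is not on the invariant $z$-axis has only simple zeros. The only trajectory on that axis which is bounded for all $t\in\R$ is the origin.
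\item[(Z2)] A trajectory that is not on the $z$-axis has at most one zero in any time interval on which $\sigma z\le\Omega^2/4$.
\end{itemize}
The set $\Sigma=\{x=0,\ y\ne0\}$ is transverse to the flow. For $q\in\Sigma$, let $r_n(q)$ be the $n$th positive zero of the trajectory of $q$, if there is one, and let $P^n(q)=\varphi^{r_n(q)}(q)$. These maps have open domains and are analytic in $(\theta,q)$. By Liouville's formula,
\begin{equation}\label{det}
\det DP^n(p)=e^{-\gamma r_n(p)}\qquad\text{if }P^n(p)=p .
\end{equation}

Now let $\rho>1$. The eigenvalues at the origin are $\lambda>0$, $-\nu$ and $-\beta$, where $\nu-\lambda=\sigma+1$ and $\nu+\lambda=\Omega$. In particular $2\nu>\Omega$. Put
\[
\kappa=\sigma/\Omega,\qquad u=(\dot x+\nu x)/\Omega,\qquad v=(\lambda x-\dot x)/\Omega .
\]
Then $x=u+v$ and
\begin{equation}\label{uv}
\dot u=\lambda u-\kappa z(u+v),\qquad \dot v=-\nu v+\kappa z(u+v).
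\end{equation}
Where $v\ne0$ we use the local coordinates $Y=(m,s,z)$, with $m=u/v$ and $s=v^2$. They satisfy
\begin{equation}\label{blow}
\dot m=\Omega m-\kappa z(1+m)^2,\qquad \dot s=-2\nu s+2\kappa z(1+m)s,\qquad \dot z=-\beta z+Q(m)s,
\end{equation}
where $Q(m)=(1+m)\bigl(1+m+(\lambda m-\nu)/\sigma\bigr)$. The plane $x=0$ becomes $m=-1$, and $Y=0$ is a saddle with eigenvalues $\Omega,-2\nu,-\beta$.

Consider a trajectory in the stable manifold $W^s(0)$ that is not on the $z$-axis. Along it $z$ is integrable. By Levinson's theorem \cite[Chapter 3, Theorem 8.1]{CL}, the system \eqref{uv}, regarded as linear in $(u,v)$, has solutions asymptotic to $e^{\lambda t}(1,0)$ and $e^{-\nu t}(0,1)$. Our trajectory is a nonzero multiple of the second. Hence $v\ne0$ for large $t$ and $Y(t)\to0$. In particular the trajectory has finitely many positive zeros.

The next proposition describes the first zero of nearby trajectories. Its leading term contains $\Omega$, and its first correction contains $\beta$.

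\begin{prop}[The first zero near the origin]\label{prop:pass}
Let $\theta_0\in\Theta$ satisfy $\rho_0>1$ and $\beta_0<\Omega_0$. Let $p$ be a sufficiently late point on a trajectory in $W^s(0)$ that is not on the $z$-axis. There are analytic functions $E(\theta,q)$ and $A(\theta,q)$ near $(\theta_0,p)$, and constants $b>\beta_0$ and $c,C>0$, with the following properties.
\begin{itemize}
\item[(i)] $E(\theta_0,p)=0$ and $\nabla_qE\ne0$. The surface $\{E=0\}$ lies in $W^s(0)$, and its points have no zeros in $t\ge0$.
\item[(ii)] If $E>0$, the trajectory of $q$ has a first positive zero $\tau$, which is analytic in $(\theta,q)$. Moreover $|\varphi^t(q)|\le Ce^{-ct}$ on $[0,\tau]$, and
\begin{equation}\label{exp}
\log E+\Omega\tau+Ae^{-\beta\tau}=R(\theta,q,\tau),
\end{equation}
where $R$ is smooth and $|R|+|\nabla_{\theta,q}R|\le Ce^{-b\tau}$.
\item[(iii)] If $E\le0$, the trajectory of $q$ has no zero in $t\ge0$ as long as $\sigma z<\Omega^2/4$.
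\item[(iv)] If the trajectory of $p$ is bounded for all $t\in\R$ and the system with parameter $\theta_0$ has a periodic orbit, then $A(\theta_0,p)\ne0$.
\end{itemize}
\end{prop}

\begin{proof}
See Appendix~\ref{app:pass}.
\end{proof}

We shall also use a standard consequence of Gr\"onwall's inequality.
\begin{itemize}
\item[(G)] Suppose that a trajectory of a smooth system tends to an equilibrium whose eigenvalues are real and at most $\mu$, where $\mu>0$. Fix $\eta>0$ and $d>0$. A trajectory that starts at a small distance $a$ from it stays within $d$ of it for a time at least $(\mu+\eta)^{-1}\log(1/a)-C$.
\end{itemize}

\subsection{Lorenz Attractors}

\begin{definition}\label{def:att}
A \emph{Lorenz attractor} of \eqref{lorenz} is a singular-hyperbolic attractor $\Lambda\ne\{0\}$ whose only equilibrium is the origin \cite{MPP}. That is, $\Lambda$ is a compact attracting set which contains the origin as a hyperbolic equilibrium and is the $\omega$-limit set of one of its points. It carries a continuous, invariant, dominated splitting $E^s\oplus E^{cu}$, in which the line $E^s$ is uniformly contracted and areas in the plane $E^{cu}$ are uniformly expanded. A trajectory $X$ is \emph{typical} if $\omega(X)$ is a Lorenz attractor.
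\end{definition}

Tucker \cite{Tucker} proved that a Lorenz attractor exists at $(10,28,8/3)$ and persists for nearby parameters. Lebesgue almost every point in the basin of a Lorenz attractor has a typical trajectory \cite[Theorems B and C]{APPV}. We use three further known facts.
\begin{itemize}
\item[(L1)] Periodic orbits are dense in $\Lambda$ \cite{AP}. Each periodic orbit $\Gamma\subset\Lambda$ is a saddle, and $W^u(\Gamma)$ lies in $\Lambda$ and is tangent to $E^{cu}$.
\item[(L2)] For each periodic orbit $\Gamma\subset\Lambda$, the manifold $W^u(\Gamma)$ meets $W^s(0)$ \cite{MP1}; see also \cite[Section 2]{MP2}.
\item[(L3)] Each $q\in\Lambda$ has a local strong stable manifold. It is tangent to $E^s(q)$, depends continuously on $q$ in the $C^1$ topology, and consists of points forward asymptotic to $q$ \cite[Proposition 2.1]{APPV}.
\end{itemize}

Since $\lambda<\nu$, area expansion at the origin forces $\beta<\lambda$, and $E^s(0)$ is the eigenline of $-\nu$. This line is spanned by $(\sigma,\sigma-\nu,0)$. In particular $\rho>1$ and $\beta<\Omega$, so Proposition~\ref{prop:pass} applies.

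The vector $f$ lies in $E^{cu}$. At nonzero points of $\Lambda\cap W^s(0)$, the tangent plane of $W^s(0)$ is $E^s\oplus\R f$. Thus the intersection in (L2) is transverse, and $W^u(\Gamma)$ contains points with arbitrarily small $E>0$. By Proposition~\ref{prop:pass}(ii), \emph{the set $\Lambda\cap\Sigma$ accumulates at the origin}. In particular it is nonempty, and a typical trajectory has infinitely many zeros.

\begin{lemma}[Thickness of the attractor]\label{lem:thick}
Let $\Lambda$ be a Lorenz attractor.
\begin{itemize}
\item[(i)] No nonempty relatively open subset of $\Lambda$ lies in countably many smooth surfaces, and no nonempty relatively open subset of $\Lambda\cap\Sigma$ lies in countably many smooth curves. Consequently, let $U$ be a connected open subset of $\R^3$ or of $\Sigma$ that meets $\Lambda$. An analytic function on $U$ which vanishes on $U\cap\Lambda$ vanishes identically.
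\item[(ii)] Every $C^1$ arc in $\Lambda$ that is tangent to $E^{cu}$ and nowhere tangent to the flow contains a point whose $\omega$-limit set is $\Lambda$. In particular, $W^u(\Gamma)$ is dense in $\Lambda$ for each periodic orbit $\Gamma\subset\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:thick}.
\end{proof}

We next show that, for known parameters, the zeros locate the state somewhere on the attractor.

\begin{lemma}[Return times as coordinates]\label{lem:chart}
Let $\Lambda$ be a Lorenz attractor. There are indices $i,j$ and an open set $W\subset\Sigma$, meeting $\Lambda$, on which $\chi=(r_i,r_j)$ is an analytic diffeomorphism onto its image.
\end{lemma}

\begin{proof}
Suppose not. Then at every point of $\Lambda\cap\Sigma$, any two of the differentials $Dr_n$ that are defined there have a common kernel vector. For $q\in\Lambda\cap\Sigma$ let
\[
\ell(q)=\bigl(E^s(q)\oplus\R f(q)\bigr)\cap T_q\Sigma .
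\]
This line depends continuously on $q$.

Let $p\in\Lambda\cap\Sigma$ satisfy $P^N(p)=p$. By (L2), its local unstable arc in $\Sigma$ contains points $q\in W^s(0)$ arbitrarily close to $p$. Such a point has finitely many positive zeros, say $n$, and $n\ge N$ when $q$ is close to $p$. Apply Proposition~\ref{prop:pass} at $\varphi^{t_*}(q)$, with $t_*>r_n(q)$ large. If $q'\in\Sigma$ is near $q$ and $E(\varphi^{t_*}q')>0$, then $r_{n+1}(q')=t_*+\tau(\varphi^{t_*}q')$.

Let such points $q'$ tend to $q$ along the unstable arc. Choose unit vectors $\xi'$ annihilated by both $Dr_N(q')$ and $Dr_{n+1}(q')$. Differentiating \eqref{exp} along $\xi'$ gives $D(E\circ\varphi^{t_*})\xi'=O(E)\to0$. Any limit of the vectors $\xi'$ is therefore tangent to $W^s(0)$, so it spans $\ell(q)$. Hence $Dr_N(q)$ vanishes on $\ell(q)$. Letting $q\to p$, we find that $Dr_N(p)$ vanishes on $\ell(p)$.

It follows that $D\varphi^{r_N(p)}$ agrees with $DP^N$ on $\ell(p)$, and so it preserves $\ell(p)$. On the plane $E^s(p)\oplus\R f(p)$ this map has two distinct eigenvalues, with eigenlines $E^s(p)$ and $\R f(p)$. Since $f(p)$ is transverse to $\Sigma$, we get $\ell(p)=E^s(p)$.

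Thus $E^s$ is parallel to the plane $x=0$ at every periodic point in $\Lambda\cap\Sigma$. By (L1) and continuity, the same holds on the closure of $\Lambda\cap\Sigma$, which contains the origin. This is impossible, because $E^s(0)$ is spanned by $(\sigma,\sigma-\nu,0)$.
\end{proof}

\subsection{Well-posedness of the Zeros-to-Parameter Map}

We now allow the parameters to vary and prove the local result.

\begin{theorem}[Six zeros determine the unknowns locally]\label{thm:local}
Let the trajectory $X$ of $\zeta^*$ be typical, and let $t_1<t_2<\cdots$ be its positive zeros. There are indices $n_1,\dots,n_6$ such that the vectors $\nabla_\zeta x(t_{n_k};\zeta^*)$ are linearly independent. Consequently there is $c>0$ such that, for all $\zeta$ near $\zeta^*$,
\begin{equation}\label{lip}
|\zeta-\zeta^*|\le c^{-1}\max_{1\le k\le6}|x(t_{n_k};\zeta)| .
\end{equation}
\end{theorem}

\begin{proof}
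Each zero continues to an analytic function $t_n(\zeta)$, with crossing point $q_n(\zeta)\in\Sigma$, and $\nabla_\zeta x(t_n;\zeta^*)=-\dot x(t_n)\nabla t_n(\zeta^*)$. Suppose that a variation $(\delta\theta,\delta X(0))$ gives $\delta t_n=0$ for every $n$. It suffices to prove that this variation is zero.

Let $\Lambda=\omega(X)$, and take $W$ and $\chi$ from Lemma~\ref{lem:chart}. Define an analytic vector field on $W$ by
\[
V=-(D\chi)^{-1}\,\partial_\theta\chi\,\delta\theta .
\]
We have $t_{n+k}-t_n=r_k(q_n)$ and $q_{n+k}=P^k(q_n)$. Varying the first identity with $k=i,j$ gives $\delta q_n=V(q_n)$ whenever $q_n\in W$. Every point of $\Lambda\cap W$ is a limit of points $q_n$. Hence, for $q\in\Lambda\cap W$ and each $k$ for which $r_k(q)$ is defined,
\begin{align}
\partial_\theta r_k(q)\,\delta\theta+Dr_k(q)V(q)&=0,\label{var1}\\
\partial_\theta P^k(q)\,\delta\theta+DP^k(q)V(q)&=V(P^kq)\qquad\text{if }P^kq\in W.\label{var2}
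\end{align}
Put $\theta_e=\theta^*+e\,\delta\theta$ and $H_e(q)=q+eV(q)$.

\emph{Step 1: $\delta\gamma=0$.} Choose $p\in\Lambda\cap W$ with $P^N(p)=p$. By Lemma~\ref{lem:thick}(i), the identity \eqref{var2} with $k=N$ holds on a full neighborhood of $p$ in $\Sigma$. It says that
\[
P^N_{\theta_e}\circ H_e=H_e\circ P^N_{\theta^*}+O(e^2)
\]
there, in the $C^1$ norm. The hyperbolic fixed point $p$ therefore continues to $H_e(p)+O(e^2)$, and the determinant of the return map at the fixed point changes by $O(e^2)$. By \eqref{var1}, the period also changes by $O(e^2)$. Now \eqref{det} gives $\delta\gamma=0$.

\emph{Step 2: $\delta\Omega=\delta\beta=0$.} Let $q(a)$ be a smooth parametrization of a piece of the local unstable arc of $p$, with $q(0)\in W^s(0)\cap W$. Apply Proposition~\ref{prop:pass} at $\varphi^{t_*}(q(0))$ for a large $t_*$. Evaluate $E$, $A$ and $\tau$ at the parameter $\theta_e$ and the point $\varphi^{t_*}_{\theta_e}(H_e(q(a)))$. By transversality we may arrange that $E=a$ when $e=0$.

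For small $a>0$ we have $t_*+\tau=r_k(\theta_e,H_e(q(a)))$ with a fixed $k$. So $\partial_e\tau=0$ at $e=0$, by \eqref{var1}. Differentiating \eqref{exp} at $e=0$ yields
\begin{equation}\label{dexp}
\frac{g(a)}{a}+\tau\,\delta\Omega+\bigl(\partial_eA-A\tau\,\delta\beta\bigr)e^{-\beta\tau}=O(e^{-b\tau}).
\end{equation}
Here $g=\partial_eE|_{e=0}$ is smooth at $a=0$, the function $\partial_eA$ is bounded, and $\tau=\Omega^{-1}\log(1/a)+O(1)$.

We compare orders as $a\downarrow0$. The term of order $1/a$ gives $g(0)=0$, and then the term of order $\tau$ gives $\delta\Omega=0$. The constant term gives $g'(0)=0$, so that $g(a)/a=O(e^{-\Omega\tau})$. Since $\beta<\min(b,\Omega)$, the term of order $\tau e^{-\beta\tau}$ now gives $A\,\delta\beta=0$ at $a=0$. By Proposition~\ref{prop:pass}(iv), $\delta\beta=0$.

\emph{Step 3: conclusion.} As $(\gamma,\beta,\Omega)$ are coordinates on $\Theta$, we have $\delta\theta=0$ and thus $V=0$. For any $n$ with $q_n\in W$ we get $\delta q_n=0$ and $\delta t_n=0$, which imply $\delta X(0)=0$. The gradients therefore span $\R^6$, and \eqref{lip} follows from the inverse function theorem.
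\end{proof}

\begin{rem}
Theorem~\ref{thm:local} says that the Gram matrix of the cost functional $\sum_{t_n\le T}x(t_n;\zeta)^2$ is positive definite at $\zeta^*$ once $T$ is large. This plays the role of the nondegeneracy condition that is assumed, for the nudging cost functional, in \cite[Proposition 6]{ABH}. The present cost functional is unchanged by the noise in \eqref{noise}.
\end{rem}

\subsection{Uniqueness of the Parameters}

Throughout this subsection, $X$ is a typical trajectory with parameter $\theta^*$, and $\Lambda=\omega(X)$. We compare it with a trajectory $\tilde X$ that has some parameter $\tilde\theta\in\Theta$ and \emph{the same zeros in $[0,\infty)$}. A tilde marks objects of the second system.

Let $J\subset\R^3\times\R^3$ be the $\omega$-limit set of the pair $(X,\tilde X)$. It is compact and invariant under the product flow, and it projects onto $\Lambda$ and onto $\omega(\tilde X)$. Simple zeros persist under small perturbations, so (Z1) and (Z2) give the following fact.
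\begin{itemize}
\item[(J)] Let $(q,\tilde q)\in J$. If both points are nonzero, their trajectories have the same zeros in $\R$. If $q\ne0$ and its trajectory has at least two zeros, then $\tilde q\ne0$.
\end{itemize}

We first show that equality of the zeros forces an analytic conjugacy near a periodic orbit.

\begin{prop}[Matching zeros give a local conjugacy]\label{prop:match}
There are a point $p\in\Lambda\cap\Sigma$, an integer $N$ with $P^N(p)=p$, and an analytic diffeomorphism $\Phi$ from a neighborhood of $p$ in $\Sigma$ onto an open subset of $\Sigma$, such that:
\begin{itemize}
\item[(i)] $(q,\Phi(q))\in J$ for all $q\in\Lambda\cap\Sigma$ near $p$;
\item[(ii)] $\tilde P^N\circ\Phi=\Phi\circ P^N$ near $p$.
\end{itemize}
Moreover $\tilde\gamma=\gamma$ and $\tilde\rho>1$.
\end{prop}

\begin{proof}
Take $W$ and $\chi$ from Lemma~\ref{lem:chart}. Let $K\subset\Lambda\cap W$ be compact, with nonempty interior in $\Lambda\cap\Sigma$. Let $\tilde K$ be the compact set of all $\tilde q$ such that $(q,\tilde q)\in J$ for some $q\in K$. By (J), every such pair satisfies $\tilde q\in\Sigma$ and $\tilde\chi(\tilde q)=\chi(q)$, where $\tilde\chi=(\tilde r_i,\tilde r_j)$. Thus
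\[
\Psi=\chi^{-1}\circ\tilde\chi
\]
is analytic near $\tilde K$, maps $\tilde K$ onto $K$, and sends $\tilde q$ to $q$ for each such pair.

The critical values of an analytic map of the plane lie in countably many smooth curves. Indeed, on each component of its domain, the set where the rank is not maximal lies in countably many analytic curves, and the constant rank theorem applies elsewhere. By Lemma~\ref{lem:thick}(i), the compact set $\Psi(\tilde K\cap\{\det D\Psi=0\})$ is therefore nowhere dense in $\Lambda\cap\Sigma$. Choose a nonempty set $O\subset K$, open in $\Lambda\cap\Sigma$, that avoids it.

Cover $\tilde K\cap\Psi^{-1}(O)$ by countably many compact discs, near each of which $\Psi$ is a diffeomorphism. By Baire's theorem there is a disc $\tilde B$ among them such that $\Psi(\tilde K\cap\tilde B)$ contains a nonempty open subset $O'$ of $O$. Let $\Phi$ be the inverse of $\Psi$ near $\tilde B$, and let $p\in O'$ be periodic. Then (i) holds.

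The fiber $\{\tilde q:(p,\tilde q)\in J\}=\tilde K\cap\Psi^{-1}(p)$ is compact and contains no critical point of $\Psi$, so it is finite. The second flow, run for one period of $p$, permutes this fiber. Hence some $N$ satisfies both $P^N(p)=p$ and $\tilde P^N(\Phi(p))=\Phi(p)$.

For $q\in\Lambda\cap\Sigma$ near $p$, we have $\tilde r_N(\Phi q)=r_N(q)$ by (J). So $(P^Nq,\tilde P^N\Phi q)$ belongs to $J$ and is close to $(p,\Phi(p))$, which gives $\tilde P^N\Phi q=\Phi P^Nq$. Lemma~\ref{lem:thick}(i) extends this identity to a full neighborhood of $p$, proving (ii).

The two fixed points have the same return time and the same determinant. Thus $\tilde\gamma=\gamma$ by \eqref{det}. Since the second system has a periodic orbit, $\tilde\rho>1$.
\end{proof}

We now carry the conjugacy along an unstable manifold to the origin, where Proposition~\ref{prop:pass} supplies the other two coordinates.

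\begin{theorem}[The zeros determine the parameters]\label{thm:global}
Let $X$ be a typical trajectory with parameter $\theta^*$. Let $\tilde X$ be a trajectory with parameter $\tilde\theta\in\Theta$ that has the same zeros in $[0,\infty)$. Assume at least one of the following:
\begin{itemize}
\item[(a)] there is a constant $L$ such that $|\tilde x(t)|\le L|x(t)|$ for all $t\ge0$;
\item[(b)] $\omega(\tilde X)$ is contained in a Lorenz attractor $\tilde\Lambda$ of the second system.
\end{itemize}
Then $\tilde\theta=\theta^*$, and $\tilde X$ is typical.
\end{theorem}

\begin{proof}
Take $p$ and $\Phi$ from Proposition~\ref{prop:match}. Let $\Gamma$ and $\tilde\Gamma$ be the periodic orbits of $p$ and $\Phi(p)$. The map $\Phi$ sends the local unstable arc of $p$ to that of $\Phi(p)$. Hence
\begin{equation}\label{wu}
W^u(\tilde\Gamma)\subset\omega(\tilde X).
\end{equation}

Choose $q_0\in W^s(0)$ on the local unstable arc of $p$, close to $p$. For a large $t_*$, which we enlarge when needed, put $p_1=\varphi^{t_*}(q_0)$. Define an analytic diffeomorphism $\Phi_1$ on a neighborhood of $p_1$ in $\R^3$ by
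\[
\Phi_1(\varphi^tq)=\tilde\varphi^t(\Phi q),\qquad q\in\Sigma\text{ near }q_0,\quad t\text{ near }t_* .
\]
For $q\in\Lambda$ near $p_1$ we have $(q,\Phi_1q)\in J$, and these two points have the same zeros.

Apply Proposition~\ref{prop:pass} at $p_1$. Let $w(a)$, $|a|\le a_1$, be a short smooth arc in $W^u(\Gamma)$ with $w(0)=p_1$ and $E(w(a))=a$. Put $\tilde w=\Phi_1\circ w$ and $\tilde p_1=\tilde w(0)$. The arc $\tilde w$ lies in $W^u(\tilde\Gamma)$ and is nowhere tangent to the flow. The point $\tilde p_1$ has no zeros in $t\ge0$. For $a>0$, the points $w(a)$ and $\tilde w(a)$ have the common first zero
\begin{equation}\label{taua}
\tau(a)=\Omega^{-1}\log(1/a)+O(1).
\end{equation}

\emph{Step 1: the trajectory of $\tilde p_1$ tends to the origin.} In case (a), the inequality $|\tilde x|\le L|x|$ holds on $J$. By (Z1),
\begin{equation}\label{fiber}
(0,\tilde q)\in J\quad\text{implies}\quad\tilde q=0 ,
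\end{equation}
and the claim follows.

In case (b), suppose that $\omega(\tilde p_1)$ contains a point $p'\ne0$. It is not an equilibrium, and its trajectory has no zeros in $\R$. In particular $p'\notin W^u(\tilde\Gamma)$. Choose a closed disc $\Pi$ centered at $p'$, transverse to the flow, and disjoint from both the plane $x=0$ and the arc $\tilde w$. There are distinct times $\vartheta_k\to\infty$ at which the trajectory of $\tilde p_1$ meets $\Pi$, at points tending to $p'$.

Continue $\vartheta_k$ by the implicit function theorem to a time $\vartheta_k(a)$ at which the trajectory of $\tilde w(a)$ meets $\Pi$. The choice of $\Pi$ ensures that $0<\vartheta_k(a)<\tau(a)$ for $a>0$. The continuation therefore exists on an interval $[0,\alpha_k]$ and stops only when the point reaches $\partial\Pi$ or $\alpha_k=a_1$. Different values of $k$ give different times. For fixed $a>0$, the trajectory of $\tilde w(a)$ meets $\Pi$ only finitely often before $\tau(a)$. Hence $\alpha_k\to0$.

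For large $k$, the arcs $a\mapsto\tilde\varphi^{\vartheta_k(a)}(\tilde w(a))$ thus join points near $p'$ to $\partial\Pi$. They lie in $W^u(\tilde\Gamma)$, so they are tangent to the continuous line field $\tilde E^{cu}\cap T\Pi$ on $\tilde\Lambda\cap\Pi$. Parametrize them by length. By the Arzel\`a--Ascoli theorem, a subsequence converges, on an interval of positive length, to a $C^1$ arc in $\tilde\Lambda\cap\Pi$ tangent to this line field. (Limits of this kind are also used in \cite{MP2}.)

As $a\downarrow0$, the point $\varphi^{\tau(a)}(w(a))$ tends to the origin. By (Z2), the gap between $\tau(a)$ and the next zero, if there is one, tends to infinity. The same is true for $\tilde w(a)$, which has the same zeros. Every point of the limiting arc therefore has at most one positive zero. But by Lemma~\ref{lem:thick}(ii), one of these points has a typical trajectory and hence infinitely many zeros. This contradiction completes Step 1.

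\emph{Step 2: $\tilde\Omega\ge\Omega$ and $\tilde\beta<\tilde\Omega$.} In the coordinates \eqref{blow} of the second system, the trajectory of $\tilde p_1$ tends to $Y=0$. We may assume that $|m|\le1/2$ along it. A zero requires $m=-1$, so (G) gives
\[
\tau(a)\ge(\tilde\Omega+\eta)^{-1}\log(1/a)-C_\eta\qquad\text{for each }\eta>0 .
\]
Comparison with \eqref{taua} shows that $\tilde\Omega\ge\Omega$. Since $\beta<\lambda$,
\[
\tilde\beta<\tilde\gamma=\gamma<\sigma+\lambda+1=\nu<\Omega\le\tilde\Omega .
\]
Proposition~\ref{prop:pass} therefore applies to the second system at $\tilde p_1$. We write $\tilde E,\tilde A,\tilde\tau$ for the resulting functions composed with $\Phi_1$. We take $t_*$ so large that $\sigma z<\Omega^2/8$ along the forward trajectory of $p_1$, and likewise for $\tilde p_1$.

\emph{Step 3: $\tilde E(w(a))>0$ for small $a>0$.} Consider case (a). By \eqref{fiber} and compactness, the second point of a pair in $J$ is close to the origin whenever the first is. The bound $|\varphi^t(w(a))|\le Ce^{-ct}$ thus gives a time $t'$, independent of $a$, such that $\tilde\sigma\tilde z<\tilde\Omega^2/4$ along the trajectory of $\tilde w(a)$ on $[t',\tau(a)]$. For small $a$ this also holds on $[0,t']$, by continuity. Since $\tau(a)$ is a zero, Proposition~\ref{prop:pass}(iii) gives $\tilde E(w(a))>0$.

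In case (b), $W^u(\tilde\Gamma)$ is transverse to the stable manifold of the origin. So $\tilde E(w(a))$ has a simple zero at $a=0$. If it were positive for $a<0$, the common first zero for such $a$ would be $\tilde\Omega^{-1}\log(1/|a|)+O(1)$. On the other hand, $E(w(a))<0$ for $a<0$. By Proposition~\ref{prop:pass}(iii) and (G), applied in the original coordinates, the first zero is then at least $(\lambda+\eta)^{-1}\log(1/|a|)-C_\eta$. This would give $\lambda\ge\tilde\Omega\ge\Omega$, which is false.

\emph{Step 4: comparison of the expansions.} Work in a small neighborhood of $p_1$ in which $\{E>0\}$ is a half-ball. Let $U$ be the component of $\{E>0,\ \tilde E>0\}$ that contains $w(a)$ for small $a>0$. The analytic functions $\tau$ and $\tilde\tau$ agree on $U\cap\Lambda$, and hence on $U$ by Lemma~\ref{lem:thick}(i). By \eqref{exp}, the quotient $\tilde E/E^{\tilde\Omega/\Omega}$ is bounded above and below on $U$ by positive constants.

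It follows that $U$ is closed in the half-ball, so it is the whole half-ball, and that $\tilde E$ vanishes on $\{E=0\}$. Both functions have nonzero gradient. Hence $\tilde E/E$ is analytic and positive near $p_1$, and $\tilde\Omega=\Omega$.

Subtracting the two versions of \eqref{exp} along the arc $w$ now gives
\[
\log(\tilde E/E)=Ae^{-\beta\tau}-\tilde Ae^{-\tilde\beta\tau}+O(e^{-b\tau})+O(e^{-\tilde b\tau}).
\]
The right side tends to zero as $a\downarrow0$. The left side is smooth in $a$, so it is $O(a)=O(e^{-\Omega\tau})$. Both $A$ and $\tilde A$ are nonzero at $p_1$, by Proposition~\ref{prop:pass}(iv). If $\tilde\beta\ne\beta$, the term with the smaller of these two exponents would dominate all the others. Therefore $\tilde\beta=\beta$. Together with $\tilde\gamma=\gamma$ and $\tilde\Omega=\Omega$, this proves $\tilde\theta=\theta^*$.

Finally, $\omega(\tilde X)$ contains the origin by Step 1. Since the parameters agree and $\Lambda$ is attracting, $\omega(\tilde X)\subset\Lambda$. Equality follows from \eqref{wu} and Lemma~\ref{lem:thick}(ii).
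\end{proof}

\section{Parameter Estimation from Noisy Observations}\label{sec:est}

\subsection{Chaotic Regime}

Theorem~\ref{thm:global} uses data of infinite length. Combining it with Theorem~\ref{thm:local} reduces this to a finite window and gives our main result.

\begin{theorem}[Exact recovery and the optimal sampling error]\label{thm:main}
Let the trajectory of $\zeta^*$ be typical, let $\varepsilon_0\in[0,1)$, and let ${\cal K}\subset\Theta\times\R^3$ be a compact set containing $\zeta^*$. There are constants $T,C>0$, depending only on $\zeta^*$, $\varepsilon_0$ and ${\cal K}$, such that the following statements hold.
\begin{itemize}
\item[(i)] Let the data \eqref{noise}, with any noise satisfying $|\varepsilon|\le\varepsilon_0$, be observed on a set that is $\Delta$-dense in $[0,T]$. Then every consistent point $\zeta=(\theta,\tilde X(0))\in{\cal K}$ satisfies
\[
|\theta-\theta^*|\le C\Delta .
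\]
In particular, continuous observation on $[0,T]$ determines $\theta^*$ exactly.
\item[(ii)] If $\varepsilon_0>0$, there is $c>0$ with the following property. For every small $\Delta>0$ there is a uniform grid of step $\Delta$ in $[0,T]$ on which every $\zeta$ with $|\zeta-\zeta^*|\le c\Delta$ is consistent with the noise-free data.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For $T\le\infty$, let $S_T$ be the set of $\zeta\in{\cal K}$ that satisfy \eqref{ratio} for all $0\le t<T$. These compact sets decrease to $S_\infty$.

Let $\zeta'\in S_\infty$. Its trajectory has the same zeros as $X$ and satisfies hypothesis (a) of Theorem~\ref{thm:global}. So its parameter is $\theta^*$ and its trajectory is typical. Theorem~\ref{thm:local} therefore applies at $\zeta'$. It gives an open neighborhood of $\zeta'$ on which
\begin{equation}\label{cover}
|\theta-\theta^*|\le|\zeta-\zeta'|\le C\max_k|x(t_{n_k};\zeta)| ,
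\end{equation}
where the six times $t_{n_k}$ are zeros of the true signal $x$.

Finitely many of these neighborhoods cover $S_\infty$. Call their union ${\cal N}$. Choose $T$ so large that $S_T\subset{\cal N}$ and all the zeros used lie in $[0,T]$.

There is $\Delta_0\in(0,1]$ such that, for $\Delta\le\Delta_0$, every consistent point of ${\cal K}$ lies in ${\cal N}$. Otherwise there would be consistent points in ${\cal K}\setminus{\cal N}$ for a sequence of values $\Delta\to0$. Any limit of them would satisfy \eqref{ratio} on $[0,T]$ by continuity, contrary to $S_T\subset{\cal N}$.

Now let $\Delta\le\Delta_0$, and let $\zeta\in{\cal K}$ be consistent. Let $M$ bound $|\dot x(t;\cdot)|$ on $[0,T+1]\times{\cal K}$. Each zero $t_n\le T$ is within $\Delta$ of an observation time $t$. Then $|x(t)|\le M\Delta$, and \eqref{ratio} gives $|x(t;\zeta)|\le LM\Delta$. Hence
\[
|x(t_n;\zeta)|\le(L+1)M\Delta ,
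\]
and \eqref{cover} gives the result. For $\Delta>\Delta_0$, enlarge $C$ using the compactness of ${\cal K}$.

(ii) Let $x$ have $n$ zeros in $[0,T]$. Reduce them modulo $\Delta$, and place the grid at the middle of the largest gap. Every grid point is then at distance at least $\Delta/(2n)$ from these zeros. The zeros are simple, so $|x|\ge c_1\Delta$ on the grid. Also $|x(t;\zeta)-x(t)|\le C_1|\zeta-\zeta^*|$ on $[0,T]$ for $\zeta$ near $\zeta^*$. If $c$ is small and $|\zeta-\zeta^*|\le c\Delta$, it follows that $|x(t)/x(t;\zeta)-1|\le\varepsilon_0$ on the grid.
\end{proof}

\begin{rem}
The experiments in \cite{ABH} use Gaussian multiplicative noise, which is unbounded. With $n$ samples and standard deviation $\epsilon$, the bound $|\varepsilon|\le\varepsilon_0$ holds at all of them with probability at least $1-2n\exp(-\varepsilon_0^2/(2\epsilon^2))$. Theorem~\ref{thm:main}(i) applies on this event. For $10\%$ noise, $\varepsilon_0=0.8$ and $n=10^6$, the probability of failure is below $10^{-7}$.
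\end{rem}

\subsection{Non-Chaotic Regime}

The conclusion of Theorem~\ref{thm:main} depends on the supply of zeros. It fails once the trajectory has settled near an equilibrium.

\begin{prop}[Failure near a stable equilibrium]\label{prop:nonchaotic}
Suppose that $X$ converges to a linearly stable equilibrium other than the origin. Choose $t_0$ so that $x$ has no zero in $[t_0,\infty)$, and let $\varepsilon_0>0$. Then every $\zeta$ in a neighborhood of $\zeta^*$ is consistent with the noise-free data on $[t_0,\infty)$.
\end{prop}

\begin{proof}
The equilibrium has nonzero first component, so $\inf_{t\ge t_0}|x(t)|>0$. By linear stability and continuous dependence on finite intervals, $\sup_{t\ge0}|x(t;\zeta)-x(t)|\to0$ as $\zeta\to\zeta^*$. Hence $x(t)/x(t;\zeta)\to1$ uniformly on $[t_0,\infty)$.
\end{proof}

\section{Discussion}\label{sec:disc}

For typical trajectories on a Lorenz attractor, multiplicative noise bounded by $\varepsilon_0<1$ does not by itself limit the accuracy of parameter recovery. The limit is set by the resolution in time. Each of the three parameter combinations leaves a different trace in the zeros. The divergence $-\gamma$ appears as the rate at which areas contract in the plane of two return times. The eigenvalue gap $\Omega$ appears in the logarithmic delay of a zero near the origin, and $\beta$ appears in the first correction to that delay.

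The Monte Carlo study in \cite[Section 5.1]{ABH} finds the parameters practically identifiable in the non-chaotic regime and not in the chaotic one. Theorem~\ref{thm:main} and Proposition~\ref{prop:nonchaotic} rank the two regimes in the opposite order. There is no contradiction. That study measures the average error of a particular least-squares procedure under independent noise, while our results describe the information in the data under the least favorable noise.

The results have several limitations. The constants $T$ and $C$ come from a compactness argument, and we give no efficient algorithm for finding a consistent point. We prove uniqueness of the parameters, and the proof determines the initial state only up to finitely many possibilities. The form of the noise is essential: with additive noise of any positive size, an open set of parameters is consistent with noise-free data on each finite window. Finally, Tucker's theorem covers a neighborhood of the classical parameters. At $\rho=30$, the value used in \cite{ABH}, the existence of a Lorenz attractor remains a hypothesis here.

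\medskip
\noindent{\bf Future directions:} We do not know whether Theorem~\ref{thm:global} holds with neither (a) nor (b). If it does, the sign of a typical signal identifies the parameters among all positive values. It would also be useful to determine how many consecutive zeros suffice for almost every trajectory, and to obtain explicit constants by interval arithmetic. On the computational side, nudging could supply a starting point for a Gauss--Newton iteration on the zeros, whose local nondegeneracy is given by Theorem~\ref{thm:local}.

\appendix
\section{Technical Proofs}

\subsection{Proof of Proposition~\ref{prop:pass}}\label{app:pass}

We let $\theta$ range over a small complex neighborhood of $\theta_0$. In estimates, exponents stand for their real parts. Fix $b$ with $\beta_0<b<\min(2\beta_0,\Omega_0)$, and recall that $2\nu>\Omega>\beta$.

\emph{The boundary value problem.} Put $S=e^{2\nu t}s$ and $Z=e^{\beta t}z$. For real $\tau\ge0$, a solution of \eqref{blow} with $s(0)=s_0$, $z(0)=z_0$ and $m(\tau)=-1$ is a solution on $[0,\tau]$ of
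\begin{equation}\label{bvp}
\begin{aligned}
m(t)&=-e^{-\Omega(\tau-t)}+\kappa\int_t^\tau e^{-\Omega(t'-t)}e^{-\beta t'}Z(1+m)^2\,dt',\\
S(t)&=s_0+2\kappa\int_0^te^{-\beta t'}(1+m)ZS\,dt',\\
Z(t)&=z_0+\int_0^te^{-(2\nu-\beta)t'}Q(m)S\,dt'.
\end{aligned}
\end{equation}
We also allow $\tau=\infty$, omitting the first term in the equation for $m$.

Let $\eta$ be small, and let $s_0,z_0$ be complex with $|z_0|<\eta$ and $|s_0|<\eta^2$. The right side of \eqref{bvp} preserves the set
\[
|m|\le2,\qquad |Z|\le2\eta,\qquad |S|\le2\eta^2 .
\]
On this set it has Lipschitz constant $O(\eta)$, uniformly in $\tau$, for the norm $\sup\bigl(|m|+|Z|/\eta+|S|/\eta^2\bigr)$. It therefore has a unique fixed point, which gives a solution $Y^\tau$ that is holomorphic in $(\theta,s_0,z_0)$. Rescaling $[0,\tau]$ to $[0,1]$ shows that $Y^\tau$ also depends smoothly on finite $\tau$.

The same Lipschitz estimate holds with the weight $e^{\Omega(\tau-t)}$ in the norm. For the first equation this follows from $e^{-\Omega(t'-t)}e^{-\Omega(\tau-t')}=e^{-\Omega(\tau-t)}$. For the other two it follows because $e^{-\Omega(\tau-t)}$ is increasing in $t$. The restriction of $Y^\infty$ to $[0,\tau]$ solves \eqref{bvp} with the terminal value $m^\infty(\tau)$ in place of $-1$. Hence
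\begin{equation}\label{diff}
|m^\tau-m^\infty|+|S^\tau-S^\infty|+|Z^\tau-Z^\infty|\le Ce^{-\Omega(\tau-t)}\qquad(0\le t\le\tau).
\end{equation}

\emph{The stable manifold.} Let $M(s_0,z_0)=m^\infty(0)$. From \eqref{bvp} we have $Z^\infty=z_0+O(|s_0|)$ and $m^\infty=O(|z_0|+|s_0|)$. Thus
\begin{equation}\label{M}
M(s,z)=\frac{\kappa z}{\Omega+\beta}+O(|z|^2+|s|).
\end{equation}
By uniqueness, the vector field \eqref{blow} is tangent to the graph $m=M(s,z)$. From now on we take $|z_0|<\eta/4$ and $|s_0|<\eta^2/4$. The last two equations of \eqref{bvp} then keep $|z|\le\eta/2$ and $|s|\le\eta^2/2$ for as long as $|m|\le2$.

The function $h=m-M(s,z)$ satisfies $\dot h=(\Omega+k)h$, where
\[
k=-\kappa z(2+m+M)-2\kappa zs\,\partial_sM-s\,\partial_zM\,\frac{Q(m)-Q(M)}{m-M}
=-\kappa z(2+m)+O(|z|^2+|s|).
\]
Define
\[
G=\kappa z\Bigl(\frac2\beta-\frac m{\Omega-\beta}\Bigr).
\]
By \eqref{blow}, $\dot G=-\kappa z(2+m)+O(|z|^2+|s|)$. The holomorphic function $F=k-\dot G$ therefore has the form $z^2F_1+sF_2$. Here $F_1,F_2$ and their derivatives are bounded on the region considered, and
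\begin{equation}\label{hG}
\frac d{dt}\bigl(he^{-G}\bigr)=(\Omega+F)\,he^{-G}.
\end{equation}

\emph{The expansion.} We have $|F(Y^\infty)|\le C(e^{-2\beta t}+e^{-2\nu t})$. By \eqref{diff},
\[
|F(Y^\tau)-F(Y^\infty)|\le C\bigl(e^{-2\beta t}+e^{-2\nu t}\bigr)e^{-\Omega(\tau-t)} .
\]
Consequently
\begin{equation}\label{I}
\int_0^\tau F(Y^\tau)\,dt=I+O(e^{-b\tau}),\qquad I=I(\theta,s_0,z_0):=\int_0^\infty F(Y^\infty)\,dt .
\end{equation}
Similarly, the equation for $Z$ and \eqref{diff} give
\begin{equation}\label{zend}
z^\tau(\tau)=Z^\infty(\infty)\,e^{-\beta\tau}+O(e^{-b\tau}).
\end{equation}
At $t=\tau$ we have $m=-1$ and $-h=1+M$. By \eqref{M}, at that time
\begin{equation}\label{end}
\log(-h)-G=-c_0z+O(|z|^2+|s|),\qquad
c_0=\kappa\Bigl(\frac2\beta+\frac1{\Omega-\beta}-\frac1{\Omega+\beta}\Bigr)=\frac{2\sigma\Omega}{\beta(\Omega^2-\beta^2)} .
\end{equation}

As functions of the parameter and the initial point, set
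\[
E=-h\,e^{-G+I},\qquad A=c_0\,Z^\infty(\infty).
\]
Integrate \eqref{hG} along $Y^\tau$ and use \eqref{I}, \eqref{zend} and \eqref{end}. The result is
\[
E\bigl(Y^\tau(0)\bigr)=\exp\bigl(-\Omega\tau-Ae^{-\beta\tau}+R\bigr),\qquad |R|\le Ce^{-b\tau},
\]
where $R$ is holomorphic in $(\theta,s_0,z_0)$ and smooth in $\tau$. Cauchy's estimates give the same bound for its derivatives in $(\theta,s_0,z_0)$ on a smaller domain. Near a point with $v\ne0$, the change from $q$ to $Y$ is an analytic diffeomorphism depending analytically on $\theta$. The bounds therefore transfer to the variables $(\theta,q)$.

\emph{Proof of (i)--(iii).} Now let all quantities be real. The trajectory of $p$ tends to $Y=0$, so we may assume that it stays in the region above. Since $\dot h=(\Omega+k)h$ with $k$ small, we must have $h=0$ along it. On the graph $h=0$, trajectories tend to the origin with $|m|<1$. Also $\partial_mE\ne0$ there. This proves (i).

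The number $m^\tau(0)$ is continuous in $\tau$. It equals $-1$ at $\tau=0$ and tends to $M$ as $\tau\to\infty$. So every initial point near $p$ with $E>0$, that is, with $m<M$, is $Y^\tau(0)$ for some $\tau$. We have $s>0$ along this solution, and $\dot m=-\Omega<0$ whenever $m=-1$. Hence $\tau$ is its first zero. This zero is simple, so it depends analytically on $(\theta,q)$. The bounds on $m$, $S$ and $Z$ give $|\varphi^t(q)|\le Ce^{-ct}$. This proves (ii).

If $E\le0$, then $h\ge0$, and so $m\ge M>-1$ until $m$ first reaches $1$. At that time $\dot x/x=(\lambda-\nu)/2=-(\sigma+1)/2$, which means that $\dot\psi=0$. By \eqref{sturm}, $|\psi|$ is nondecreasing afterwards, as long as $\sigma z<\Omega^2/4$. This proves (iii).

\emph{Proof of (iv).} The classical variable $\hat z=z-x^2/(2\sigma)$ satisfies
\[
\frac{d\hat z}{dt}=-\beta\hat z+\Bigl(1-\frac\beta{2\sigma}\Bigr)x^2 .
\]
The trajectory of $p$ is bounded in backward time, and $x^2=O(e^{-2\nu t})$ in forward time. Therefore
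\[
A(\theta_0,p)=c_0\lim_{t\to\infty}e^{\beta t}z(t)=c_0\Bigl(1-\frac\beta{2\sigma}\Bigr)\int_{-\infty}^\infty e^{\beta t}x(t)^2\,dt .
\]
This is nonzero unless $\beta=2\sigma$. If $\beta=2\sigma$, then $\hat z=0$ on any periodic orbit, and on that orbit
\[
\ddot x+(\sigma+1)\dot x+\sigma(1-\rho)x+x^3/2=0 .
\]
Multiplying by $\dot x$ and integrating over a period gives $\dot x\equiv0$. Then $y=x$ and $z=x^2/(2\sigma)$ are constant as well, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:thick}}\label{app:thick}

(i) Suppose that a nonempty relatively open subset of $\Lambda$ lies in countably many smooth surfaces. By Baire's theorem, a smaller one lies in a single embedded surface. By (L1), it contains a point $p$ of a periodic orbit $\Gamma$. Near $p$, the local unstable manifold of $\Gamma$ is a two-dimensional disc in $\Lambda$. By invariance of domain, this disc is a neighborhood of $p$ in the surface. So $\Lambda$ coincides with this disc near $p$. The only periodic points in the disc are those of $\Gamma$, which contradicts (L1).

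The statement for $\Lambda\cap\Sigma$ follows by flowing the curves for a short time. The statement about analytic functions follows because the zero set of a nonzero analytic function on a connected open set lies in countably many smooth hypersurfaces.

(ii) Flowing the arc for a short time gives a $C^1$ surface in $\Lambda$ that is tangent to $E^{cu}$. Points with $\omega$-limit set $\Lambda$ are dense in $\Lambda$. Choose one close to the middle of the arc. By (L3), its local strong stable manifold crosses the surface. The point of intersection also has $\omega$-limit set $\Lambda$, and its trajectory meets the arc. Applying this to an arc in $W^u(\Gamma)$ gives the last assertion. \qed

\end{document}
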